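\documentclass[11pt,1p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Sharp Threshold for Unique and Computable Ride-Hailing Equilibria\\ with Demand-Dependent Customer Waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
General equilibrium models of ride-hailing couple empty-vehicle dispatch, the choice between riding and driving alone, and congestion. Their solutions are known to exist. This paper asks when they are unique and computable on every network. We study the variational mixed-autonomy model of Hou, Wang, Li and Pang, with separable arc delays of degree at most $d$ and with waiting times that depend on a fleet's own ridership. We consider equilibria that respect given delay bounds and retain some solo drivers wherever fleets compete. The answer is governed by one explicit index $\Gamma$. For given capacity prices, in particular when fleet constraints are slack, travel times and ridership are unique if $\Gamma\le1$. If $\Gamma<1$, a sequence of convex programs converges to them at rate $\sqrt\Gamma$. The constant $1$ is exact. For every $\Gamma_0>1$, one-company instances of index at most $\Gamma_0$ reproduce the Nash equilibria of any bimatrix game, so computing an equilibrium is PPAD-hard. When fleet and autonomous-vehicle caps bind, an index bounded below $1$ still gives an approximation scheme for any fixed number of companies, polynomial in the inverse accuracy and the magnitude of the data. Further conditions on the demand elasticity and the caps give uniqueness in that case too.
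\end{abstract}

\end{frontmatter}

\section{Introduction}

Autonomous vehicles (AVs) now carry paying passengers, in some cities on the same platforms as human-driven vehicles (HVs). Regulators must decide how many AVs to admit and what to charge for their empty travel. A main tool for these decisions is the general equilibrium model of \citet{ban}, in which Traffic Network Companies (TNCs), travelers and traffic respond to one another. \citet{hou} extend it to mixed fleets and prove that an equilibrium exists under very weak assumptions. They then trace numerically how profits and congestion vary with the AV cap.

Existence alone does not support such comparisons. A traveler who gives up a private car for a hailed vehicle leaves the occupied traffic unchanged but alters the empty traffic. Empty traffic changes travel times. Travel times change the choice of mode, because an hour on the road has a different cost in each mode. This feedback makes the model nonmonotone. If it produces several equilibria, then a computed curve shows only the branch that the solver happened to follow. It may also put every equilibrium out of computational reach.

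The objective of this paper is to find the exact strength of feedback at which these failures begin. We measure it by the index
\begin{equation}\label{eq:index}
\Gamma\;\triangleq\;\frac d4\,\max_{(i,j)}\;\frac{\Delta_{ij}}{D_{ij}}
\sum_{m}\frac{(g^m)^2}{e^m\,\sigma^m_{ij}} .
\end{equation}
Here $d$ is the degree of the arc delays, $D_{ij}$ is the demand of the origin--destination (OD) pair $(i,j)$, and $\Delta_{ij}$ bounds its delay. The sum is over the fleets $m$ that serve the pair. For each fleet, $g^m$ is the hourly saving from riding instead of driving and $e^m$ is the hourly cost of an empty vehicle. The waiting cost is a function of the fleet's ridership on the pair, with slope at least $\sigma^m_{ij}$. Our positive results concern \emph{admissible} equilibria: those that respect the delay bounds and leave some solo drivers on every pair served by several fleets. The contributions are the following.

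\gap
\noindent $\bullet$ \textbf{Uniqueness and algorithm:} for given capacity prices, the admissible equilibrium has unique times and ridership if $\Gamma\le1$. This holds on any network and for any number of companies. If $\Gamma$ is bounded below $1$, the equilibrium is computable in polynomial time (Theorem~\ref{th:main}(A)).

\gap
\noindent $\bullet$ \textbf{Matching hardness:} immediately above $1$, a single company with slack capacity can simulate any bimatrix game. Computing an equilibrium is then PPAD-hard, and deciding whether a second one exists is NP-hard. This holds for every integer degree and all rational $g\ne0$ and $e>0$ (Theorem~\ref{th:main}(B)). In the worst case over networks, uniqueness and tractability therefore end at the same point.

\gap
\noindent $\bullet$ \textbf{Binding caps:} for a fixed number of companies, the same threshold governs approximation in time polynomial in $1/\eps$ and the magnitude of the data. Caps can create multiple equilibria by themselves, and we give a sufficient condition that excludes this (Theorem~\ref{th:caps}).

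\gap
\noindent $\bullet$ \textbf{Policy insights:} removing the driver lowers $e^m$ and can raise $\Gamma$ by orders of magnitude. A large enough charge on empty driving restores $\Gamma<1$.

\gap
Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:problem} and~\ref{sec:formulation} give the assumptions and the model, and Section~\ref{sec:analysis} develops the main results. Sections~\ref{sec:examples} and~\ref{sec:case} contain examples and an illustrative calibration. Section~\ref{sec:conclusion} lists what remains open. The theorems are proved in the Appendix.

\section{Related Work}\label{sec:related}

Three lines of research bear on our results.

\subsection{Ride-Hailing Equilibria}
Network equilibria with empty ride-hailing flows are formulated by \citet{ban}, \citet{xu}, \citet{chendi} and \citet{hou}, and in Markovian form by \citet{gao}. The theory in these papers centers on existence. \citet{courcoubetis} obtain a convex characterization for drivers who circulate among congestible resources, but their model has no travelers who switch to driving. We know of no earlier sharp uniqueness condition or complexity bound for the coupled model. The waiting functions used here are the inverse demand functions that \citet{hou} suggest as a variation and do not pursue.

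\subsection{Asymmetric Traffic Assignment}
Our algorithm freezes one interaction and solves a program of the type introduced by \citet{beckmann}. This is the classical relaxation idea. \citet{dafermos}, \citet{florian} and \citet{pangchan} prove its convergence under norm conditions on Jacobian matrices. The new element here is a scalar condition that is uniform over networks and best possible. It rests on Lemma~\ref{lm:network}, which is related in spirit to the sensitivity bounds of \citet{englert} for polynomial latencies. Our treatment of uniqueness under caps adapts the monotonicity criterion of \citet{mp} from consumer theory.

\subsection{Complexity of Equilibria}
\citet{klimm} prove PPAD-hardness for Wardrop equilibria with class-dependent arc costs. In our hard instances all vehicles see the same arc times, and the difficulty comes from mode choice alone. We use two known results about $n\times n$ bimatrix games with entries in $[0,1]$. Finding a $1/n$-approximate Nash equilibrium is PPAD-hard \citep{cdt}. Deciding whether there is more than one Nash equilibrium is NP-hard \citep{gz}.

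\section{Problem Statement}\label{sec:problem}

\subsection{Modeling Foundations}
We adopt the variational inequality (VI) whose solvability is proved in \citet[Theorem~5(B)]{hou}. In this VI the shadow value of delivering a vehicle to a destination enters the traveler's comparison of modes. The complementarity system printed in that paper omits this term, and our results concern the VI. We specialize its model functions in two ways.

\gap
\noindent\textbf{Congestion.} Arc $a$ with load $f$ has travel time $c_a(f)=c_a^0+\ell_a(f)$, where $c_a^0>0$. The delay $\ell_a$ is continuous and nondecreasing, $\ell_a(0)=0$, and
\begin{equation}\label{eq:degree}
\ell_a(f)/f^{d}\ \text{ is nonincreasing on }f>0
\end{equation}
for a constant $d\ge1$. This covers polynomials of degree at most $d$ with nonnegative coefficients. The usual BPR function has $d=4$.

\gap
\noindent\textbf{Waiting.} The monetary cost of waiting for fleet $m$ on pair $(i,j)$ is a continuous nondecreasing function $W^m_{ij}$ of that fleet's ridership on the pair. Its difference quotients are at least $\sigma^m_{ij}$. If some $\sigma^m_{ij}$ is zero, as for a waiting time that sits at a constant cap, we put $\Gamma=\infty$. Waiting functions that depend on the average pickup time are not covered by our positive results.

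\subsection{Notation}

\noindent\begin{tabular}{ll}
$\mathcal A,\ \mathcal W,\ \mathcal K$ & Sets of arcs, OD pairs and companies\\[2pt]
$m=(k,x)$ & Fleet of company $k$ and vehicle type $x\in\{\rm AV,HV\}$\\[2pt]
$D_{ij}>0,\ \Delta_{ij}>0$ & Demand and delay bound of pair $(i,j)$\\[2pt]
$q^m_{ij}$ & Ridership of fleet $m$, equal to zero on pairs it does not serve\\[2pt]
$z^m_{si}$ & Empty flow of fleet $m$ from its destination $s$ to its origin $i$\\[2pt]
$f_a,\ t_a=c_a(f_a)$ & Load and travel time of arc $a$\\[2pt]
$t_{ij},\ t^0_{ij}$ & Shortest travel time from $i$ to $j$, and its free-flow value\\[2pt]
$\ell_{ij}=t_{ij}-t^0_{ij}$ & Delay of pair $(i,j)$\\[2pt]
$\nu^m\ge0$ & Capacity price of one vehicle-hour of fleet $m$
\end{tabular}

\gap
\noindent All required paths are assumed to exist. When two states are compared, the second carries a prime and $\delta u\triangleq u-u'$. Vectors indexed by OD pairs have the norm
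\[
\|v\|^2\triangleq\sum_{(i,j)\in\mathcal W}\frac{D_{ij}}{\Delta_{ij}}\,v_{ij}^2 .
\]
In statements about running time, $d$ is a fixed integer, $\ell_a$ and $W^m_{ij}$ are polynomials of degree at most $d$, and all data are rational. The \emph{magnitude} $\Lambda\ge2$ of an instance bounds the numbers of nodes, arcs and fleets, the absolute values of the data, and the reciprocals of $c^0_a$, $D_{ij}$, $\Delta_{ij}$, $e^m$ and the nonzero $\sigma^m_{ij}$.

\section{Mathematical Formulation}\label{sec:formulation}

\noindent\textbf{The TNC and traveler modules.} A pair $(q,z)\ge0$ is feasible if
\begin{equation}\label{eq:feasible}
\sum_m q^m_{ij}\le D_{ij},\qquad
\sum_i z^m_{si}=\sum_i q^m_{is},\qquad
\sum_s z^m_{si}=\sum_j q^m_{ij}.
\end{equation}
The remaining travelers drive alone. On this set the fares cancel between the company block and the traveler block of the VI. After subtracting the cost of solo driving, the two blocks say that $(q,z)$ minimizes the linear function
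\begin{equation}\label{eq:linear}
(\tilde q,\tilde z)\mapsto\sum_m\Big[\sum_{ij}\big(b^m_{ij}+W^m_{ij}(q^m_{ij})-g^mt_{ij}\big)\tilde q^m_{ij}
+\sum_{si}\big(\hat b^m_{si}+e^mt_{si}\big)\tilde z^m_{si}\Big]
\end{equation}
over all feasible pairs. The constants $b^m_{ij}$ and $\hat b^m_{si}$ collect the distance costs. In the parameters of \citet{hou},
\begin{equation}\label{eq:ge}
g^m=\alpha_1^{\rm SV}-\mu^m_{\rm occ}(\gamma_1^m+\beta_1^m+\nu^m),\qquad
e^m=\mu^m_{\rm emp}(\beta_1^m-\beta_3^m+\nu^m).
\end{equation}
Here $\alpha_1^{\rm SV}$ and $\gamma_1^m$ are the values of time of a solo driver and of a rider. The hourly costs of a moving and of an idle vehicle are $\beta_1^m$ and $\beta_3^m$. We assume $\beta_1^m>\beta_3^m$, so that $e^m>0$. The relaxation factors of that paper multiply shortest times: $(\mu^m_{\rm occ},\mu^m_{\rm emp})$ equals $(\mu^{k,\rm AV},1)$ for AVs and $(1,\mu^{k,\rm HV})$ for HVs.

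\gap
\noindent\textbf{The traffic congestion module.} A \emph{flow} is a triple $(q,z,f)$ in which $(q,z)$ is feasible and $f$ is the arc load of a multicommodity flow carrying the demands $D_{ij}$ and $z^m_{si}$. We require $f_a\le(1+2|\mathcal K|)\sum D_{ij}$, which every cycle-free routing satisfies. The quantity
\begin{equation}\label{eq:excess}
\sum_a t_af_a-\sum_{ij}D_{ij}t_{ij}-\sum_m\sum_{si}z^m_{si}t_{si}
\end{equation}
is nonnegative. It vanishes exactly when all vehicles use shortest paths.

\gap
\noindent\textbf{The capacity constraints.} Fleet $m$ employs
$U^m=\mu^m_{\rm occ}\sum q^m_{ij}t_{ij}+\mu^m_{\rm emp}\sum z^m_{si}t_{si}$
vehicles. Company $k$ has $N^k$ vehicles, of which at most a fraction $\mu^{\rm cap}$ may be AVs:
\begin{equation}\label{eq:caps}
U^{k,\rm AV}+U^{k,\rm HV}\le N^k,\qquad U^{k,\rm AV}\le\mu^{\rm cap}N^k .
\end{equation}
The multipliers of these constraints are $\nu^{k,\rm HV}\ge0$ and $\nu^{k,\rm AV}-\nu^{k,\rm HV}\ge0$.

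\begin{definition}\label{def:eq}\rm
A flow is an \emph{$\eps$-equilibrium at prices $\nu$} if
\begin{enumerate}
\item[(E1)] the excess time \eqref{eq:excess} is at most $\eps$;
\item[(E2)] $(q,z)$ minimizes \eqref{eq:linear} to within $\eps$.
\end{enumerate}
The flow and the prices form an \emph{$\eps$-equilibrium} if, in addition,
\begin{enumerate}
\item[(E3)] each constraint in \eqref{eq:caps} is violated by at most $\eps$, and its slack times its multiplier is at most $\eps$.
\end{enumerate}
We omit $\eps$ when it is zero. An equilibrium is \emph{admissible} if $\ell_{ij}\le\Delta_{ij}$ on every pair, and $\sum_mq^m_{ij}<D_{ij}$ on every pair served by two or more fleets.
\end{definition}

All equilibria are admissible if, for example, $\Delta_{ij}$ bounds the delay under maximal loads and waiting becomes prohibitive before the fleets exhaust a pair's demand. Smaller bounds $\Delta_{ij}$ give a smaller index and a statement about fewer equilibria. We write $\Gamma(\nu)$ when the dependence of \eqref{eq:index} on the prices matters.

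\section{Uniqueness and computation of an equilibrium}\label{sec:analysis}

The analysis estimates the nonnegative quantity $\sum_a\delta t_a\,\delta f_a$ from both sides. The road network bounds it from below in terms of OD delays, and the fleets bound it from above.

\gap
\noindent\textbf{First step---a network inequality:} Write $\hat\ell_{ij}\triangleq\min\{\ell_{ij},\Delta_{ij}\}$. The next lemma makes no assumption on the empty traffic, and the two states may use different routes.

\begin{lemma}\label{lm:network}\rm
Consider two arc loads, each of which routes the demands $D_{ij}$ on its own shortest paths together with arbitrary further traffic. Then
\[
\|\hat\ell-\hat\ell'\|^2\;\le\;d\sum_a\delta t_a\,\delta f_a ,
\]
and the inequality is strict unless $\hat\ell=\hat\ell'$.
\end{lemma}

\begin{proof}
Let $\mathcal A^+$ be the set of arcs with $\delta t_a>0$. Take a pair with $u\triangleq\hat\ell_{ij}-\hat\ell'_{ij}>0$. Then $t_{ij}-t'_{ij}\ge u$ and $\ell'_{ij}+u\le\Delta_{ij}$. Let $p$ be a path used by this pair in the primed state, and put $u_p\triangleq\sum_{a\in p\cap\mathcal A^+}\delta t_a$. Since $p$ is shortest in that state,
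\[
u_p\ge u,\qquad \sum_{a\in p}\ell_a(f'_a)\le\ell'_{ij}.
\]
For $a\in p\cap\mathcal A^+$ we have $f_a>f'_a>0$. By \eqref{eq:degree} and Bernoulli's inequality,
\[
\frac{\delta t_a}{\ell_a(f'_a)+\delta t_a}=1-\frac{\ell_a(f'_a)}{\ell_a(f_a)}
\le1-\Big(\frac{f'_a}{f_a}\Big)^d\le d\,\frac{\delta f_a}{f_a}<d\,\frac{\delta f_a}{f'_a}.
\]
Multiply by $\delta t_a$, sum over $p\cap\mathcal A^+$, and apply the Cauchy--Schwarz inequality:
\[
d\sum_{a\in p\cap\mathcal A^+}\frac{\delta t_a\,\delta f_a}{f'_a}
>\frac{u_p^2}{\ell'_{ij}+u_p}\ge\frac{u^2}{\ell'_{ij}+u}\ge\frac{u^2}{\Delta_{ij}}.
\]
Now multiply by the primed flow on $p$ and sum over all such paths and pairs. These path flows add up to $D_{ij}$ for each pair, and to at most $f'_a$ on each arc. Hence the pairs with $\hat\ell_{ij}>\hat\ell'_{ij}$ contribute at most $d\sum_{a\in\mathcal A^+}\delta t_a\delta f_a$ to $\|\hat\ell-\hat\ell'\|^2$, and strictly less if there is such a pair. Exchanging the two states bounds the contribution of the other pairs by the sum over the arcs with $\delta t_a<0$.
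\end{proof}

\noindent\textbf{Second step---a convex program and a contraction:} Fix the prices and assume $\Gamma<\infty$. Suppose that mode choice is based on a \emph{forecast} $\tau_{ij}$ of each trip's delay, while routing and the cost of empty travel respond to actual times. The resulting state solves the convex program
\begin{equation}\tag{$P_\tau$}
\text{minimize}\quad\sum_a\int_0^{f_a}\!c_a
+\sum_m\frac1{e^m}\Big[\sum_{ij}\int_0^{q^m_{ij}}\!\big(b^m_{ij}+W^m_{ij}-g^m(t^0_{ij}+\tau_{ij})\big)
+\sum_{si}\hat b^m_{si}z^m_{si}\Big].
\end{equation}
The minimum is over flows, with the first constraint in \eqref{eq:feasible} relaxed to $q^m_{ij}\le D_{ij}$ for each $m$. There are two optimality conditions. First, \eqref{eq:excess} vanishes. Second, each fleet minimizes its own bracket in \eqref{eq:linear}, with $g^mt_{ij}$ replaced by $g^m(t^0_{ij}+\tau_{ij})$. Let $\Phi(\tau)$ be the vector $\hat\ell$ at a solution.

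\begin{lemma}\label{lm:contraction}\rm
Any solutions of $(P_\tau)$ and $(P_{\tau'})$ satisfy
\begin{equation}\label{eq:key}
\sum_a\delta t_a\,\delta f_a
+\sum_m\sum_{ij}\frac{\sigma^m_{ij}}{e^m}\Big(\delta q^m_{ij}-\frac{g^m\,\delta\tau_{ij}}{2\sigma^m_{ij}}\Big)^2
\;\le\;\frac\Gamma d\,\|\delta\tau\|^2 .
\end{equation}
Hence $\tau$ determines the arc times and the ridership, and
$\|\Phi(\tau)-\Phi(\tau')\|\le\sqrt\Gamma\,\|\tau-\tau'\|$.
The last inequality is strict unless $\Phi(\tau)=\Phi(\tau')$.
\end{lemma}

\begin{proof}
Evaluated at the times $t$, the load $f$ costs exactly $\sum D_{ij}t_{ij}+\sum z^m_{si}t_{si}$. The load $f'$ costs at least the same expression with $z'$ in place of $z$. Add the corresponding relations at the times $t'$. The occupied demand is $D_{ij}$ in both states, so it cancels:
\begin{equation}\label{eq:routing}
\sum_a\delta t_a\,\delta f_a\le\sum_m\sum_{si}\delta t_{si}\,\delta z^m_{si}.
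\end{equation}
Next, test each of the two optimality conditions of fleet $m$ with the other solution, and add. Since $\delta W^m_{ij}\,\delta q^m_{ij}\ge\sigma^m_{ij}(\delta q^m_{ij})^2$,
\begin{equation}\label{eq:fleet}
e^m\sum_{si}\delta t_{si}\,\delta z^m_{si}\le\sum_{ij}\Big[g^m\,\delta\tau_{ij}\,\delta q^m_{ij}-\sigma^m_{ij}(\delta q^m_{ij})^2\Big].
\end{equation}
Divide by $e^m$, complete the square and sum over $m$. With \eqref{eq:index} and \eqref{eq:routing}, this gives \eqref{eq:key}. All terms on its left are nonnegative, so $\tau=\tau'$ forces $\delta t_a=0$ and $\delta q=0$. The bound on $\Phi$ follows from Lemma~\ref{lm:network}.
\end{proof}

The main result has two parts. The first turns the contraction into uniqueness and an algorithm. The second shows that no larger constant is possible, for uniqueness or, unless PPAD problems are solvable in polynomial time, for any efficient algorithm.

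\begin{theorem}\label{th:main}\rm
The following two statements hold.

\gap
\noindent(A) Fix prices $\nu$. If $\Gamma\le1$, all admissible equilibria at prices $\nu$ have the same arc times and the same ridership. Suppose that $\Gamma<1$ and that such an equilibrium exists, with delays $\ell^*$. Then, from any start, the iteration $\tau^{n+1}=\Phi(\tau^n)$ satisfies
\[
\|\tau^n-\ell^*\|\le\Gamma^{n/2}\,\|\tau^0-\ell^*\| .
\]
An $\eps$-equilibrium at prices $\nu$ can then be computed in time polynomial in the input length, $\log(1/\eps)$ and $1/(1-\Gamma)$.

\gap
\noindent(B) Fix $\Gamma_0>1$, an integer $d\ge1$, and rationals $g\ne0$ and $e>0$. From any bimatrix game one can construct in polynomial time an instance of polynomial magnitude such that:
\begin{itemize}
\item it has one fleet, with slack capacity and coefficients $g$ and $e$;
\item all its equilibria are admissible, and $\Gamma\le\Gamma_0$;
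\item its equilibrium ridership vectors correspond one-to-one to the Nash equilibria of the game.
\end{itemize}
On these instances it is NP-hard to decide whether two equilibria with different ridership exist. It is PPAD-hard to compute an $\eps$-equilibrium, for $\eps$ inverse polynomial in the size of the network. All of this, apart from the bound on $\Gamma$, also holds with constant waiting times.
\end{theorem}

When the constraints \eqref{eq:caps} bind, the prices are unknown as well. Let $\mathcal B$ be a product of intervals, one for each $\nu^m$, whose endpoints are part of the data. Put $r^m\triangleq\mu^m_{\rm occ}/\mu^m_{\rm emp}$.

\begin{theorem}\label{th:caps}\rm
The following two statements hold.

\gap
\noindent(A) Suppose that $\Gamma(\nu)\le\bar\Gamma<1$ on $\mathcal B$, and that some admissible equilibrium has prices in $\mathcal B$. Then an $\eps$-equilibrium can be computed in time polynomial in the input length and
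$\big(\Lambda/(\eps(1-\bar\Gamma))\big)^{|\mathcal K|}$.

\gap
\noindent(B) Consider two admissible equilibria with prices in $\mathcal B$, with ridership at most $\bar q^m_{ij}>0$, and with solo drivers on every pair. For each company, suppose that the total fleet constraint is slack in both equilibria or that the AV cap is tight in both. Suppose also that there is $\kappa\in(0,1)$ such that, throughout $\mathcal B$,
\begin{itemize}
\item the difference quotients of $W^m_{ij}$ on $[0,\bar q^m_{ij}]$ are at most $4\kappa\,r^me^mt^0_{ij}/\bar q^m_{ij}$;
\item the index \eqref{eq:index} is at most $1$ when $(g^m)^2$ is replaced by
$(g^m)^2+\frac{\kappa}{1-\kappa}(g^m+2r^me^m)^2$.
\end{itemize}
Then the two equilibria have the same arc times and the same ridership.
\end{theorem}

By Theorem~\ref{th:main}(B), the constant $1$ in part (A) cannot be raised, even for one company, unless PPAD problems are solvable in polynomial time. The first condition in part (B) asks, roughly, that ridership have elasticity above $1/4$ with respect to the cost of vehicle time. We do not claim that part (B) is sharp.

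\section{Benchmark Examples}\label{sec:examples}

\noindent\textbf{A congestion trap.} Take one OD pair with unit demand. Let the trip and the empty return both pass through one congested arc with delay $f^4$, so that $f=1+q$. Take $g=2$, $e=1$ and $W(q)=15q$. For a suitable $b$, the cost of a ride relative to driving, including the empty return, is
\[
1+15q-(1+q)^4 .
\]
This vanishes at $q=0$ and at $q=1$, so both are equilibria. In each, travelers are indifferent between the modes and bear the cost of driving alone. The delay is $1$ when nobody rides and $16$ when everybody rides. With $\Delta=16$, the index is $64/15$. Multiplicity can therefore be large at a moderate index, and it can make every traveler worse off.

\gap
\noindent\textbf{Multiplicity caused by a cap.} Take the uncongested cycle $1\to2\to3\to4\to1$ with times $1,\frac12,2,\frac12$, and add an arc $2\to1$ with time $1+2f$. The pairs $(1,2)$ and $(3,4)$ have unit demand. There is one fleet, with unit relaxation factors, $e=1+\nu$ and $g=-\nu$. Choose $b_{12}$ so negative that all travelers of $(1,2)$ ride. Let $q$ be the ridership of $(3,4)$, with $W(q)=q$ and $b_{34}=\frac12$.

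The arc $2\to1$ carries $1-q$ empty vehicles. The relative cost of a ride on $(3,4)$ is $q(1+2e)-\frac32$, and the fleet employs $U=1+3q+(1-q)(3-2q)$ vehicles. With a fleet of size $29/8$, both $(q,\nu)=(\frac12,0)$ and $(q,\nu)=(\frac14,\frac32)$ are equilibria. No traveler meets any delay, so $\Gamma$ can be taken arbitrarily small. Uniqueness under caps thus needs a further hypothesis, as in Theorem~\ref{th:caps}(B).

\section{Case Study}\label{sec:case}

\subsection{Impact of Automation}
The reciprocal $1/\sigma$ is the ridership lost per dollar of extra cost. Suppose that a linear waiting cost is calibrated to unit elasticity at fare $F$ and market share $s$. Then $1/\sigma=sD/F$, and for one fleet
\[
\Gamma=\frac{d\,\Delta\,g^2}{4eF}\,s .
\]
Table~\ref{tab} evaluates this for $d=4$, a delay bound of 15 minutes and $F=\$10$. It uses $\alpha_1^{\rm SV}=25$ and $\gamma_1=8$ dollars per hour, negligible idle cost, slack capacity and unit relaxation factors. These values are illustrative and are not estimates.

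\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Fleet & $g$ & $e$ & $\Gamma$ & Shares with $\Gamma\le1$\\
\midrule
HV, $\beta_1=20$ & $-3$ & $20$ & $0.011\,s$ & all\\
AV, $\beta_1=2$ & $15$ & $2$ & $2.81\,s$ & $s\le16/45$\\
AV, empty time charged \$4 per hour & $15$ & $6$ & $0.94\,s$ & all\\
\bottomrule
\end{tabular}
\caption{The Index under Three Operating Regimes}\label{tab}
\end{table}

In this calibration the HV market is far below the threshold, while the AV market reaches it at a share of about $36\%$. A larger share does not imply multiple equilibria on a particular network. It means that the quantities in \eqref{eq:index} no longer exclude them.

\subsection{Response to Per-Trip Fees}
Below the threshold, a small fee cannot tip the market from one admissible equilibrium to a distant one. Let fees change the constants $b^m_{ij}$ by $\delta b^m_{ij}$, at fixed capacity prices. In \eqref{eq:fleet}, the factor $g^m\delta\tau_{ij}$ becomes $g^m\delta\tau_{ij}-\delta b^m_{ij}$. Completing the square as before and using the triangle inequality, the admissible equilibria before and after the change satisfy
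\[
\|\ell-\ell'\|\le\frac1{1-\sqrt\Gamma}\Big(\frac d4\sum_m\sum_{ij}\frac{(\delta b^m_{ij})^2}{e^m\sigma^m_{ij}}\Big)^{1/2}.
\]

\section{Conclusion}\label{sec:conclusion}

With separable congestion and demand-dependent waiting, one index separates two regimes of the ride-hailing equilibrium model. Below $1$, the admissible equilibrium at given capacity prices has unique times and ridership, and it is found by repeated convex optimization. Above $1$, suitable networks make the model as hard as finding a Nash equilibrium. Cheap empty travel raises the index, which makes the distinction relevant to AV fleets.

Three questions remain open. The first is to cover waiting times that depend on average pickup times. The second is to treat pairs on which competing fleets eliminate solo driving. The third is to find the sharp uniqueness condition under binding caps, together with the complexity of that case when the number of companies grows.

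\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{section}{0}

\section{Proof of Theorem \ref{th:main}(A)}\label{app:A}

\noindent\textbf{Uniqueness and convergence.} Take an admissible equilibrium with delays $\ell$. The relaxation in $(P_\tau)$ changes only the constraints of pairs with several fleets, and these are slack. A local minimizer of the linear function \eqref{eq:linear} on a convex set is global, so (E2) also holds on the relaxed set. That set is a product over fleets. Hence the equilibrium solves $(P_\ell)$, and $\Phi(\ell)=\ell$.

If $\Gamma\le1$, the strict inequality in Lemma~\ref{lm:contraction} excludes two distinct fixed points. By the same lemma, the fixed point determines the arc times and the ridership. If $\Gamma<1$, the lemma gives the stated rate.

\gap
\noindent\textbf{Approximating times and ridership.} In arc-commodity variables, $(P_\tau)$ minimizes a convex polynomial over a rational polytope of polynomial size. The ellipsoid method solves it to objective error $\rho$ in time polynomial in the input length and $\log(1/\rho)$ \citep{gls}. Let $\Lambda_1=\Lambda^{O(1)}$ be a Lipschitz constant of the functions $c_a$. By first-order optimality, the objective error of a feasible point is at least
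\[
\sum_a\frac{(\delta t_a)^2}{2\Lambda_1}+\sum_m\sum_{ij}\frac{\sigma^m_{ij}}{2e^m}(\delta q^m_{ij})^2 ,
\]
where the differences are taken from an exact solution. So $\Phi$ is evaluated to within $\Lambda^{O(1)}\sqrt\rho$. Along the iteration, these errors accumulate by a factor of at most $1/(1-\sqrt\Gamma)$. By \eqref{eq:key}, an accurate forecast gives accurate times and ridership. We thus obtain estimates $\check t$ and $\check q$ within any $\eta>0$ of their values at the fixed point. The time needed is polynomial in the input length, $\log(1/\eta)$ and $1/(1-\Gamma)$.

\gap
\noindent\textbf{Recovering a flow.} For each arc, bisection finds a rational interval that contains every load with $|c_a(f)-\check t_a|\le\eta$ and only loads with $|c_a(f)-\check t_a|\le2\eta$. Seek a flow satisfying three requirements:
\begin{itemize}
\item its loads lie in these intervals;
\item its ridership is within $\eta$ of $\check q$;
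\item (E1) and (E2) hold with tolerance $\Lambda^{c}\eta$ when $t$ and $W(q)$ are replaced by $\check t$ and $W(\check q)$.
\end{itemize}
This is a linear feasibility problem. For a large enough constant $c$, the exact equilibrium is a solution. By Lipschitz continuity, every solution is a $\Lambda^{O(1)}\eta$-equilibrium at prices $\nu$. Taking $\eta=\eps/\Lambda^{O(1)}$ completes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{th:main}(B)}

\noindent\textbf{The game as an affine VI.} Let the players have cost matrices $A,B\in[0,1]^{n_1\times n_2}$. Put $n=n_1+n_2+2$ and $y=(x,x',v,v')\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R\times\mathbb R$. Define
\[
G(y)=\Big(\tfrac12(\mathbf 1+Ax')-v\mathbf 1,\ \ \tfrac12(\mathbf 1+B^{\top}x)-v'\mathbf 1,\ \ \mathbf 1^{\top}x-1,\ \ \mathbf 1^{\top}x'-1\Big).
\]
Then $G(y)=My+G(0)$, where $M$ has zero diagonal and entries in $[-1,1]$. Let $Y\ge3$ and $0\le\theta\le1/(4n)$. Suppose that $y\in[0,Y]^n$ satisfies
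\begin{equation}\label{eq:box}
G(y)^{\top}(y-\tilde y)\le\theta^2\qquad\text{for all }\tilde y\in[0,Y]^n .
\end{equation}
Varying one coordinate shows that $G_i\le\theta$ if $y_i>\theta$, and that $G_i\ge-\theta$ if $y_i\le2$.

If $v\le\theta$, every component of the first block exceeds $\theta$, so every component of $x$ is at most $\theta$. The third block is then below $-\theta$, a contradiction. Hence $v>\theta$ and $\mathbf 1^{\top}x\le1+\theta$. Likewise $\mathbf 1^{\top}x'\le1+\theta$. The first block is therefore at least $-\theta$. This gives $v\le2$, and so $\mathbf 1^{\top}x\ge1-\theta$. Every strategy of weight above $\theta$ has cost within $4\theta$ of the minimum. The same holds for the second player.

After normalization, $(x,x')$ is thus an $O(n\theta)$-approximate Nash equilibrium. For $\theta=0$ it is exact, $2v-1$ and $2v'-1$ are the equilibrium costs, and $y\in[0,1]^n$. Conversely, every Nash equilibrium gives a solution of \eqref{eq:box} with $\theta=0$ in this way.

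\gap
\noindent\textbf{The network for $g>0$.} Choose positive integers $R$ and $C$ with $eR=|g|C/2$. Choose a rational $\eta>0$ such that $(1+\eta)^{d+1}\le\Gamma_0$ and $Y\triangleq R/(C\eta)\ge3$. These numbers do not depend on the game.

Form a directed grid with $n$ blocks of $R$ rows running east and $n$ blocks of $C$ columns running south. Each crossing is a single arc shared by its row and its column. Consecutive crossings are joined by connecting arcs. For $i=1,\dots,n$, add an origin $o_i$ and a destination $s_i$, with demand $R$ between them. Join $o_i$ to the west ends of row block $i$, and join the east ends of that block to $s_i$. Join $s_i$ to the north ends of column block $i$. Join all south ends to the tail of one further arc, the \emph{hub}. Join the head $h$ of the hub to every origin.

Put $\xi=\eta/(4n)$, and define a nonnegative matrix $P$ by
\[
P_{ij}=1-M_{ij}\quad(i\ne j),\qquad P_{ii}=2+\sum_{l\ne i}P_{li}.
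\]
Its row sums are at most $4n$. A crossing of row block $i$ and column block $j$ has delay $\xi P_{ij}f$, plus $\zeta f^d$ if $i=j$. Here $\zeta=1$, except for the claim about constant waiting times, where $\zeta=0$. The hub has delay $|g|\xi f/e$. No other arc has any delay. All arcs have the same free-flow time, which exceeds the total delay of all arcs under maximal load and is polynomial in $n$. The constants $\hat b_{si}$ are proportional to free-flow times. The fleet size exceeds every possible value of $U$ by at least $1$.

Shortest paths now have the fewest arcs. A path from $o_i$ to $s_i$ must cross the grid from west to east, so the shortest ones are rows of block $i$. A path from $s_j$ to any origin must cross the grid from north to south and use the hub, so the shortest ones follow columns of block $j$. The cost of dispatch thus depends on $z$ only through the ridership.

Write the ridership of pair $j$ as $q_j=C\eta y_j$, where $y_j\in[0,Y]$. The rows of one block have the same strictly increasing time as a function of their own flow, and so do the columns of one block. Hence (E1) with $\eps=0$ holds exactly when every row carries $1$ and every column of block $j$ carries $\eta y_j$. The delays of trip $i$ and of the empty trip that follows it are then
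\begin{align*}
\ell_i&=C\Big[\zeta(1+\eta y_i)^d+\xi\sum_jP_{ij}(1+\eta y_j)\Big],\\
\ell_i^{\,\rm emp}&=R\Big[\zeta(1+\eta y_i)^d+\xi(1+\eta y_i)\sum_lP_{li}\Big]+\frac{|g|\xi}{e}\,C\eta\sum_jy_j .
\end{align*}
By the choice of $R$, $C$ and $P$,
\begin{equation}\label{eq:cancel}
e\,\ell_i^{\,\rm emp}-|g|\,\ell_i=-\tfrac12|g|C\zeta(1+\eta y_i)^d+|g|C\xi\eta\,(My)_i+\text{constant}.
\end{equation}
Take the waiting cost $W_i(q_i)=1+\frac12|g|C\zeta(1+q_i/C)^d$, which cancels the first term. Choose $b_i$ so that the relative cost of a ride, including its empty trip, equals $|g|C\xi\eta\,G_i(y)$. Then (E2) is exactly \eqref{eq:box} with $\theta=0$. This proves the one-to-one correspondence.

\gap
\noindent\textbf{The index.} Every equilibrium has $y\in[0,1]^n$, so its delays are at most $\Delta\triangleq C(1+\eta)^{d+1}$. For $\zeta=1$, the slope of $W_i$ is at least $\sigma\triangleq|g|d/2$. Since $C/R=2e/|g|$,
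\[
\Gamma=\frac d4\cdot\frac{C(1+\eta)^{d+1}}{R}\cdot\frac{g^2}{e\,|g|d/2}=(1+\eta)^{d+1}\le\Gamma_0 .
\]
For $\zeta=0$, the waiting costs are constant.

\gap
\noindent\textbf{Approximate equilibria.} Take an $\eps$-equilibrium with $\eps\le1$. By (E3), its capacity price is $O(\eps)$. Compare its load with the evenly split load for the same $(q,z)$. The argument for \eqref{eq:routing} gives $\sum_a\delta t_a\delta f_a\le\eps$, so the arc times differ by at most $n^{O(1)}\sqrt\eps$. By (E2), inequality \eqref{eq:box} holds with $\theta^2=n^{O(1)}\sqrt\eps$. An inverse polynomial $\eps$ therefore yields a $1/n$-approximate Nash equilibrium. The two hardness claims follow from \citet{gz} and \citet{cdt}.

\gap
\noindent\textbf{The network for $g<0$.} We modify the construction so that each ride \emph{removes} one empty vehicle from the columns. Delete the arcs leaving $s_i$ and $h$. Add a node $u_i$, an arc $h\to u_i$, and arcs from $u_i$ to the north ends of column block $i$, all with the common free-flow time. Add uncongested arcs $u_i\to o_i$ and $s_i\to h$, each longer than all the previous arcs together under maximal load. Add pairs $(h,u_i)$ with demand $R$ and waiting cost $1+\zeta q$. Their constants $b$ are so negative that each extra rider, with the empty return, lowers \eqref{eq:linear} by at least $1$. These pairs have no delay, so a small delay bound keeps them from affecting $\Gamma$.

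All travelers of the new pairs ride. The shortest paths from $o_i$ to $s_i$ are still the rows, and those from $u_i$ to $h$ follow the columns of block $i$. The optimal dispatch sends $q_i$ vehicles from $u_i$ to $o_i$, $q_i$ from $s_i$ to $h$, and $R-q_i$ from $u_i$ to $h$. To see this, suppose that a vehicle reaches $o_i$ from another destination. It passes through $h$ and $u_i$, and some vehicle starting at $u_i$ passes through or ends at $h$. Exchanging their targets saves a whole cycle $h\to u_i\to h$.

Define $y_i$ by $R-q_i=C\eta y_i$. The loads on the grid and the hub are as before. The marginal cost of \emph{reducing} $q_i$ is $e\,\ell_i^{\,\rm emp}-|g|\,\ell_i-W_i$ plus a constant. Take $W_i$ to be a large constant minus $\frac12|g|C\zeta(1+\eta y_i)^d$. Its slope in $q_i$ is at least $\zeta|g|d/2$. By \eqref{eq:cancel}, the correspondence and the index are unchanged.

In an $\eps$-equilibrium, each unit of missing ridership on the new pairs and each unit of misdirected dispatch costs at least a fixed positive amount. Both are therefore $O(\eps)$. Correcting them gives an $n^{O(1)}\eps$-equilibrium, to which the preceding argument applies. \hfill$\Box$

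\section{Proof of Theorem \ref{th:caps}}

\noindent(A) Let $\nu'\in\mathcal B$ be the prices of an admissible equilibrium, and let $\nu\in\mathcal B$ be within distance $\rho$ of $\nu'$. Compare the solutions of $(P_\tau)$ and $(P_{\tau'})$, where $\tau$ and $\tau'$ are the fixed points of $\Phi$ for the two price vectors. The change of prices alters the coefficients of \eqref{eq:linear} by at most $\Lambda^{O(1)}\rho$. So \eqref{eq:key} holds with an extra term $\Lambda^{O(1)}\rho$ on the right. Lemma~\ref{lm:network} then gives
\[
(1-\bar\Gamma)\,\|\delta\tau\|^2\le\Lambda^{O(1)}\rho .
\]
By \eqref{eq:key} again, the arc times and riderships differ by at most $\Lambda^{O(1)}\sqrt{\rho/(1-\bar\Gamma)}$.

Take $\rho=(1-\bar\Gamma)\eps^2/\Lambda^{O(1)}$, and form a $\rho$-net of the vectors in $\mathcal B$ with $\nu^{k,\rm AV}\ge\nu^{k,\rm HV}$. It has $(\Lambda/\rho)^{O(|\mathcal K|)}$ points. At each point run the algorithm of Section~\ref{app:A}. In its last step also impose (E3), with the estimated times and the same tolerance. This condition is linear in the flow. Every solution found is an $\eps$-equilibrium. At a net point within $\rho$ of $\nu'$ a solution exists, namely the exact equilibrium flow.

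\gap
\noindent(B) Fix a fleet and drop the superscript $m$. By \eqref{eq:ge}, the number $\alpha\triangleq g+re$ does not depend on the price. Put
\[
X=(q,z),\qquad T=(rt_{ij},\,t_{si}),\qquad
\psi=\big(\alpha t_{ij}-b_{ij}-W_{ij}(q_{ij}),\,-\hat b_{si}\big),\qquad u=T\cdot X=U/\mu_{\rm emp}.
\]
The fleet's coefficient vector in \eqref{eq:linear} is $eT-\psi$. Since solo drivers remain on every pair, $X$ minimizes this linear function over the cone defined by nonnegativity and the two equations in \eqref{eq:feasible}. Hence $\psi\cdot X=eu$ and $(eT-\psi)\cdot X'\ge0$. The same holds with the two equilibria exchanged.

We also have $\delta e\,\delta u\ge0$. If the total constraint is slack in both equilibria, then $\delta e=0$ for the HVs, and complementarity for the AV cap gives the claim for the AVs. If the AV cap is tight in both, then $\delta u=0$ for the AVs, and complementarity for the total constraint gives the claim for the HVs.

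Write $\langle\cdot\rangle$ for the average of the two equilibria. The optimality conditions give
\begin{equation}\label{eq:budget}
\delta T\cdot\delta X\le\Big(\frac\psi e-\frac{\psi'}{e'}\Big)\cdot\delta X
=\frac{\langle e\rangle\,\delta\psi\cdot\delta X-\delta e\,\langle\psi\rangle\cdot\delta X}{ee'} .
\end{equation}
Taking differences in $\psi\cdot X=eu$ yields
$\langle\psi\rangle\cdot\delta X=\langle u\rangle\delta e+\langle e\rangle\delta u-\delta\psi\cdot\langle X\rangle$.
A fleet with $\langle u\rangle=0$ is unused in both equilibria and can be ignored. For any other fleet,
\[
-\delta e\,\langle\psi\rangle\cdot\delta X
\le\delta e\,\big(\delta\psi\cdot\langle X\rangle\big)-\langle u\rangle(\delta e)^2
\le\frac{(\delta\psi\cdot\langle X\rangle)^2}{4\langle u\rangle}
\le\sum_{ij}\frac{\langle q_{ij}\rangle(\delta\psi_{ij})^2}{4rt^0_{ij}} .
\]
The last step uses the Cauchy--Schwarz inequality and $\langle u\rangle\ge r\sum\langle q_{ij}\rangle t^0_{ij}$. Note that $\delta\psi$ vanishes in the dispatch coordinates.

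Let $\tilde\sigma_{ij}\ge\sigma_{ij}$ be the difference quotient of $W_{ij}$ between the two riderships, with $\tilde\sigma_{ij}=\sigma_{ij}$ if they coincide. Then $\delta q_{ij}=(\alpha\,\delta t_{ij}-\delta\psi_{ij})/\tilde\sigma_{ij}$. The first hypothesis gives $\langle q_{ij}\rangle/(4rt^0_{ij})\le\kappa\langle e\rangle/\tilde\sigma_{ij}$. Let $E=ee'/\langle e\rangle$, which lies between $e$ and $e'$. Subtracting $r\sum\delta t_{ij}\delta q_{ij}$ from \eqref{eq:budget}, we obtain
\begin{align}
\sum_{si}\delta t_{si}\,\delta z_{si}
&\le\sum_{ij}\frac{-(1-\kappa)(\delta\psi_{ij})^2+(\alpha+rE)\,\delta\psi_{ij}\,\delta t_{ij}-\alpha rE\,(\delta t_{ij})^2}{E\tilde\sigma_{ij}}\label{eq:quad}\\
&\le\sum_{ij}\frac{(\alpha-rE)^2+\frac{\kappa}{1-\kappa}(\alpha+rE)^2}{4E\sigma_{ij}}\,(\delta t_{ij})^2 .\notag
\end{align}
The second line follows by maximizing over $\delta\psi_{ij}$. At the price for which $e$ equals $E$, we have $g=\alpha-rE$ and $g+2re=\alpha+rE$. These prices, one for each fleet, form a vector in $\mathcal B$.

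Sum over the fleets, and use \eqref{eq:routing} and the second hypothesis. This gives $d\sum_a\delta t_a\delta f_a\le\|\ell-\ell'\|^2$. The strict inequality in Lemma~\ref{lm:network} forces $\ell=\ell'$, and then $\delta t_a=0$ on every arc. Now \eqref{eq:quad} gives $\delta\psi_{ij}=0$, and hence $\delta q_{ij}=0$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Ban et al.(2019)]{ban}
Ban, X., Dessouky, M., Pang, J.-S., Fan, R., 2019. A general equilibrium model for transportation systems with e-hailing services and flow congestion. Transportation Research Part B 129, 273--304.

\bibitem[Beckmann et al.(1956)]{beckmann}
Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. Studies in the Economics of Transportation. Yale University Press.

\bibitem[Chen et al.(2009)]{cdt}
Chen, X., Deng, X., Teng, S.-H., 2009. Settling the complexity of computing two-player Nash equilibria. Journal of the ACM 56(3), Article 14.

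\bibitem[Chen and Di(2022)]{chendi}
Chen, X., Di, X., 2022. A unified network equilibrium for e-hailing platform operation and customer mode choice. arXiv:2203.04865.

\bibitem[Courcoubetis and Dimakis(2023)]{courcoubetis}
Courcoubetis, C., Dimakis, A., 2023. Stationary equilibrium of mean field games with congestion-dependent sojourn times. Proceedings of AAMAS 2023.

\bibitem[Dafermos(1982)]{dafermos}
Dafermos, S., 1982. Relaxation algorithms for the general asymmetric traffic equilibrium problem. Transportation Science 16, 231--240.

\bibitem[Englert et al.(2010)]{englert}
Englert, M., Franke, T., Olbrich, L., 2010. Sensitivity of Wardrop equilibria. Theory of Computing Systems 47, 3--14.

\bibitem[Florian and Spiess(1982)]{florian}
Florian, M., Spiess, H., 1982. The convergence of diagonalization algorithms for asymmetric network equilibrium problems. Transportation Research Part B 16, 477--483.

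\bibitem[Gao et al.(2026)]{gao}
Gao, S., Cheng, H., Yan, C., Jiang, G., 2026. A Markovian traffic equilibrium model for ride-hailing. arXiv:2604.21359.

\bibitem[Gilboa and Zemel(1989)]{gz}
Gilboa, I., Zemel, E., 1989. Nash and correlated equilibria: some complexity considerations. Games and Economic Behavior 1, 80--93.

\bibitem[Gr\"otschel et al.(1988)]{gls}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

\bibitem[Hou et al.(2025)]{hou}
Hou, J., Wang, K., Li, R., Pang, J.-S., 2025. Traffic equilibrium in mixed-autonomy network with capped customer waiting. arXiv:2512.10194.

\bibitem[Klimm and Warode(2020)]{klimm}
Klimm, M., Warode, P., 2020. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. Proceedings of SODA 2020.

\bibitem[Mitjushin and Polterovich(1978)]{mp}
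Mitjushin, L.G., Polterovich, V.M., 1978. Criteria for monotonicity of demand functions. Ekonomika i Matematicheskie Metody 14, 122--128.

\bibitem[Pang and Chan(1982)]{pangchan}
Pang, J.-S., Chan, D., 1982. Iterative methods for variational and complementarity problems. Mathematical Programming 24, 284--313.

\bibitem[Xu et al.(2021)]{xu}
Xu, Z., Chen, Z., Yin, Y., Ye, J., 2021. Equilibrium analysis of urban traffic networks with ride-sourcing services. Transportation Science 55, 1260--1279.

\end{thebibliography}
\end{document}
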